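# A Short Proof that Simultaneous Learning and Prediction Is Sound

Claude

*Autonomous unpublished manuscript*

## Abstract

Missing values can be recovered in rounds, with the predictors of each round learned from data that earlier rounds have filled in. Michael (2014) showed that this procedure is sound, and efficient for any fixed number of rounds, given a black-box learner that need not tolerate noise. We give a short and complete proof of this theorem, which follows a single expectation through a single inequality between consecutive rounds. We also establish the benefit of chaining with a two-row example, and show that the procedure cannot, in general, remain efficient as the number of rounds grows.

## Introduction

Picture a table of survey responses in which many questions were left unanswered. An analyst learns a rule for each column, uses the rules to fill in some blanks, and then learns new rules from the fuller table. A few of the entries filled in will be wrong, and the analyst cannot tell which. Why should the second set of rules be trusted, if the learner is guaranteed to work only on correct data?

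Michael (2014) calls this procedure *simultaneous learning and prediction* (SLAP). His main result, Theorem 6 of that work, states that suitable error parameters make any fixed number of rounds sound in polynomial time. His argument is global: the parameters are chosen so that, with high probability, every call to the learner succeeds and no wrong prediction is made anywhere during training.

We replace it with a local argument about one number, the expected fraction of rows that contain a wrong value. A round that reads $N$ rows can at most multiply this number by $N+1$ and add its own error. The theorem follows by induction and Markov's inequality, for the same algorithm and with the same guarantees.

Two short results frame this proof, and are independent of it. The first reproves that chaining is beneficial. The second shows that the rapid shrinking of the error parameters, which our proof shares with the original, is unavoidable.

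## Preliminaries and Notation

We work in the model of Michael (2014). There are $n$ attributes $x_1,\dots,x_n$, and an unknown list $\mathcal S$ of $m$ rows, each assigning a value to every attribute. The observed list $\mathcal S^*$ results from $\mathcal S$ by ***masking*** an arbitrary set of entries, that is, by replacing them with $*$.

Let $\mathcal T$ be any list of $m$ possibly masked rows. A row of $\mathcal T$ is ***corrupt*** if one of its unmasked entries differs from the corresponding entry of $\mathcal S$. We write $\mathrm{noise}(\mathcal T)$ for the fraction of corrupt rows, and call $\mathcal T$ ***noiseless*** if this fraction is zero.

A ***predictor*** for $x_i$ is a function from the values of the other attributes to a value of $x_i$. On a row with masked entries it predicts $v$ if all completions of the row yield $v$, and abstains otherwise. As in the original analysis, applying a predictor to a row takes time polynomial in $n$.

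A ***layer*** is a set of predictors for distinct attributes. They are all evaluated on the same row, and their predictions are then written into the masked entries only. A ***policy*** $\mathbb P$ is a sequence of layers applied one after another, and is ***flat*** if it has one layer. Applying $\mathbb P$ to every row of $\mathcal T$ gives the list $\mathbb P(\mathcal T)$. A lone predictor is treated as a flat policy. The ***unsoundness*** of $\mathbb P$ on $\mathcal S^*$ against $\mathcal S$ is $\mathrm{noise}(\mathbb P(\mathcal S^*))$. Its ***incompleteness*** is the fraction of rows of $\mathbb P(\mathcal S^*)$ that still contain a $*$.

**Definition 1 (Base Algorithm).** *A **base algorithm** receives an attribute, parameters $\alpha,\beta\in(0,1)$, and access to uniformly random rows of a list $\mathcal T$. It returns a predictor $P$ for that attribute within $q(n,1/\alpha,1/\beta)$ steps, where $q$ is a fixed polynomial. If $\mathcal T$ is noiseless, then $\mathrm{noise}(P(\mathcal T))\le\alpha$ with probability at least $1-\beta$.*

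This spells out the black-box assumption of the original theorem. If $\mathcal T$ has even one corrupt row, the returned predictor may be arbitrarily bad. We shall invoke the guarantee only on lists obtained from $\mathcal S^*$ by filling in correct values.

## Why Chain Predictors?

Michael (2014, Theorem 2) shows that a policy with several layers can have a smaller sum of unsoundness and incompleteness than every flat policy. His proof goes through a lemma on critical and relevant attributes. Two rows and two boolean attributes suffice to do without it.

**Theorem 1 (Chaining Helps).** *There are lists $\mathcal S$ and $\mathcal S^*$ for which some policy has zero unsoundness and zero incompleteness, but no flat policy does.*

*Proof.* Let $\mathcal S=(\langle0,0\rangle,\langle1,1\rangle)$ and $\mathcal S^*=(\langle0,*\rangle,\langle*,*\rangle)$. The layer $\{x_2:=x_1\}$ followed by the layer $\{x_1:=1,\ x_2:=1\}$ recovers $\mathcal S$. A flat policy that recovers the second row predicts $x_2=1$ while $x_1$ is masked. It then also predicts $x_2=1$ when $x_1=0$, and corrupts the first row. □

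## Soundness, One Layer at a Time

We now turn to the main result. The algorithm, denoted by $\mathcal L_{\mathrm{SLAP}}$, is unchanged from the original.

> **Algorithm 1** SLAP (Michael 2014)
>
> **input:** depth $d$, parameters $\varepsilon_k,\delta_k$ for $1\le k\le d$, a base algorithm, and access to random rows of $\mathcal S^*_0=\mathcal S^*$.
>
> **for** $k=1,\dots,d$:
>
> 1. For each attribute, run the base algorithm on $\mathcal S^*_{k-1}$ with $\alpha=\varepsilon_k$ and $\beta=\delta_k$.
> 2. Collect the $n$ predictors into a layer $\mathbb P_k$, and define $\mathcal S^*_k=\mathbb P_k(\mathcal S^*_{k-1})$.
>
> **output:** the policy $\mathbb P=(\mathbb P_1,\dots,\mathbb P_d)$.

The intermediate lists are never stored. A random row of $\mathcal S^*_k$ is produced on demand, by passing a random row of $\mathcal S^*$ through the first $k$ layers.

**Theorem 2 (Soundness of SLAP).** *For every base algorithm, depth $d$, and $\varepsilon,\delta\in(0,1)$, there are parameters $\varepsilon_k,\delta_k$ such that, with probability at least $1-\delta$, algorithm $\mathcal L_{\mathrm{SLAP}}$ returns a policy with unsoundness at most $\varepsilon$ on $\mathcal S^*$ against $\mathcal S$. When $d$ is fixed, its running time is polynomial in $n$, $1/\varepsilon$, and $1/\delta$.*

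*Proof.* Take $\delta_k=\varepsilon_k$, write $N_k=1+n\,q(n,1/\varepsilon_k,1/\varepsilon_k)$, and set

$$\varepsilon_d=\frac{\varepsilon\delta}{4n},\qquad \varepsilon_{k-1}=\frac{\varepsilon_k}{2N_k}.$$

We show by induction that $u_k=\mathbb E[\mathrm{noise}(\mathcal S^*_k)]$ is at most $4n\varepsilon_k$. Since $\mathcal S^*$ is noiseless, $u_0=0$.

For $k\ge1$, consider this experiment on a list: learn a layer from it as in iteration $k$, apply the layer to one fresh random row, and *fail* if the resulting row is corrupt. The experiment reads at most $N_k$ rows. On $\mathcal S^*_{k-1}$ its overall probability of failure is exactly $u_k$.

Fix the outcome of the first $k-1$ iterations. Let $\mathcal T$ be $\mathcal S^*_{k-1}$ with each corrupt row reset to what it was in $\mathcal S^*$. Since $\mathcal T$ is noiseless, in the experiment on $\mathcal T$ each of the $n$ predictors writes a wrong value with probability at most $\delta_k+\varepsilon_k$. So that experiment fails with probability at most $2n\varepsilon_k$.

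Now draw the row positions and coin tosses in advance, and use them on both lists. The two runs are identical unless some drawn position is corrupt in $\mathcal S^*_{k-1}$, which has probability at most $N_k\cdot\mathrm{noise}(\mathcal S^*_{k-1})$. Averaging over the first $k-1$ iterations gives

$$u_k\;\le\;2n\varepsilon_k+N_k\,u_{k-1}\;\le\;2n\varepsilon_k+N_k\cdot4n\varepsilon_{k-1}\;=\;4n\varepsilon_k .$$

Hence $u_d\le\varepsilon\delta$, and $\Pr[\mathrm{noise}(\mathcal S^*_d)>\varepsilon]\le\delta$ by Markov's inequality.

Each $1/\varepsilon_{k-1}$ is a polynomial in $n$ and $1/\varepsilon_k$. For fixed $d$, each of the $nd$ calls therefore takes time polynomial in $n,1/\varepsilon,1/\delta$, and each row it draws costs at most $nd$ predictor evaluations. □

Two remarks relate the proof to the original statement.

First, nothing extra is asked of the algorithm. The list $\mathcal T$ exists only in the analysis, so corrupt rows never have to be recognized. The parameters depend neither on $m$ nor on the contents of the lists. The training positions need only be individually uniform, so the proof also covers sampling without replacement, or one sample shared by the $n$ calls of an iteration.

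Second, the dependence on depth has the same form as before. There is a constant $C$, depending only on $q$, such that $2N_k/\varepsilon_k\le\varepsilon_k^{-C}$ whenever $\varepsilon_k\le1/(4n)$. It follows that $1/\varepsilon_k\le(4n/(\varepsilon\delta))^{C^{d-k}}$.

## Can the Recursion Be Avoided?

One might hope for an even simpler analysis, in which all layers use the same polynomially small error parameter. That would also give efficiency at super-constant depth, a question that Michael (2014) leaves open. For $\mathcal L_{\mathrm{SLAP}}$ with an arbitrary base algorithm, no such analysis exists.

**Theorem 3 (The Cost of Depth).** *Let $r\ge d\ge1$ and $n=2r+d+1$. There are lists $\mathcal S,\mathcal S^*$ over $n$ boolean attributes, and a base algorithm whose polynomial $q$ does not depend on $r$ or $d$, such that the following holds. Any parameters with which $\mathcal L_{\mathrm{SLAP}}$ achieves unsoundness at most $1/2$ with probability at least $1/2$ make it draw at least $\min\{2^r,\,n^{2^d-1}\}$ rows.*

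*Proof.* The attributes are two copies of an $r$-bit number $y$, and bits $z_0,\dots,z_d$. The list $\mathcal S$ has one row for each $y\in\{0,\dots,2^r-1\}$, with every $z_i=0$. The list $\mathcal S^*$ masks $z_1,\dots,z_d$.

The base algorithm predicts each bit of $y$ by its twin, and $z_0$ by the constant $0$. For $z_i$ with $i\ge1$, it draws $\lceil2n/\alpha^2\rceil$ independent rows. If none of them shows a $z$-bit equal to $1$, it returns the rule

$$z_i:=z_{i-1}\oplus\big[\,y<\lfloor\alpha2^r\rfloor\,\big],$$

where the bracket is a truth value computed from the first copy of $y$. Otherwise it returns $z_i:=z_{i-1}\oplus1$. On a noiseless list it always returns the first rule, which errs on at most an $\alpha$ fraction of the rows. So Definition 1 is met.

Both rules abstain while $z_{i-1}$ is masked, so layer $k$ fills in $z_k$ and nothing else. Under either rule it makes $z_k\ne z_{k-1}$ on at least a fraction $\rho_k=\lfloor\varepsilon_k2^r\rfloor/2^r$ of the rows, and each such row shows a $z$-bit equal to $1$. If some $\varepsilon_k<2^{-r}$, then iteration $k$ draws more than $2^r$ rows and we are done. Otherwise $\rho_k\ge\varepsilon_k/2$ for all $k$.

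Let $k<d$. If the call for $z_{k+1}$ in iteration $k+1$ sees a $z$-bit equal to $1$, its rule leaves every row permanently corrupt. The call avoids this with probability at most

$$(1-\rho_k)^{2n/\varepsilon_{k+1}^2}\le\exp(-n\varepsilon_k/\varepsilon_{k+1}^2).$$

This must be at least $1/2$, so $n\varepsilon_k\le\varepsilon_{k+1}^2$, or equivalently $n/\varepsilon_k\ge(n/\varepsilon_{k+1})^2$. Since $n/\varepsilon_d\ge n$, we get $n/\varepsilon_1\ge n^{2^{d-1}}$. The first iteration thus draws at least $n/\varepsilon_1^2\ge n^{2^d-1}$ rows. □

Since $r\ge(n-1)/3$, the bound is super-polynomial in $n$ whenever $d$ tends to infinity. It leaves open what other algorithms, or better-behaved base algorithms, can achieve.

## Conclusions and Related Work

The model, the algorithm, and the statements of Theorems 1 and 2 are due to Michael (2014), building on PAC learning (Valiant 1984) and its extension to masked data (Michael 2010). So is the idea of making early layers accurate enough that later ones are unlikely to meet their mistakes. His conference proof is the simplest earlier one known to us. We have not been able to consult the related dissertation (Michael 2008).

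That proof is stated in outline. It posits a closed-form schedule of parameters, and asserts that the whole run then avoids wrong predictions. Carrying it out requires counting the uses of each predictor by all later layers, checking the schedule against those counts, and accounting for failed calls, training mistakes, and final unsoundness. One must also justify using the base guarantee when the sample is noiseless but the list it came from is not. Our proof needs no event about the whole run and no counting across layers. The three kinds of error become one expectation, the test row is handled like any training row, and the base guarantee is applied only to a list that is actually noiseless.

The tools are standard. Passing between PAC guarantees and expected error appears in the work of Haussler et al. (1991). Kearns and Li (1993) exploit the fact that a learner is unaffected by errors too rare to enter its sample. Comparing two runs that agree until a bad event occurs is an elementary coupling, familiar from game-based proofs in cryptography (Bellare and Rogaway 2006). The example in Theorem 1 is a default rule with an exception, in the sense of Reiter (1980).

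Greater depth is known to be attainable when the learner has more to work with. Rivest and Sloan (1994) use a teacher who labels intermediate concepts, together with predictors that abstain instead of erring. Valiant (2000) learns rules separately and chains them afterwards. Hanneke, Mehalel, and Moran (2026) study autoregressive learning in which the intermediate steps are supplied during training. Theorem 3 shows that SLAP likewise needs an additional assumption, or a change of algorithm, to go beyond constant depth.
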